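# An Õ(√n)-approximate delay-driven Steiner tree algorithm for rectilinear RC grids with polynomially bounded integer coordinates

Claude

*Autonomous unpublished manuscript*

**Keywords:** Steiner tree, Elmore delay, Global routing, Confluent flow

**Abstract.** In global routing a net is connected by a subtree of a grid graph, and its speed is determined by the largest Elmore delay at its $n$ sinks. Samanta et al. (2015) gave an $n$-approximation for rectilinear grids with arbitrary line spacing, in which wire resistance and capacitance are proportional to length. For the same problem we give a deterministic polynomial-time algorithm with ratio $\min\{n,\,O(\sqrt{nL}\log^3 n)\}$, where $L$ is the number of binary orders of magnitude among the sink coordinates. For integer coordinates bounded by a polynomial in $n$, the ratio is $O(\sqrt n\log^{3.5}n)$. If all edge lengths are within a constant factor of each other, a variant has ratio $O(\log^7|V|)$, where $|V|$ is the size of the grid. The grid structure is needed: in general graphs with the same wire model, approximation within $n^{1-\varepsilon}$ is NP-hard, even for polynomially bounded integer data.

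## 1. Introduction

A timing-driven global router must connect the source of each net to its sinks by a tree of small delay. In the Elmore model [3], every wire is slowed by all the capacitance behind it, so short paths alone do not make a fast tree.

For example, take a unit grid with an ideal source at $(0,0)$ and two sinks of capacitance $C\gg d$ at $(d,0)$ and $(d+1,0)$. The straight wire is both a shortest tree and a shortest path tree, and its critical delay is
$$t\simeq(2d+1)C.$$
If the second sink is reached through the row $y=1$ instead, then
$$t\simeq(d+3)C.$$
A good tree therefore spreads the load over disjoint wires, and the available grid lines limit how far this is possible.

Greedy and branch-and-bound methods for Elmore delay are described in [1], and a linear delay model is treated in [5]. Samanta et al. [7, Theorem 2] showed that their algorithm MAD has ratio $n$ on a class $\Gamma_2$ of grid graphs, and that this is tight for MAD. Scheifele [8] obtained the ratios 3.39 in the rectilinear plane and 4.11 in metric spaces. In his formulation the tree is only embedded in the space, so any number of electrically separate wires may share a route. On a grid with one row, this can lower the optimum by a factor close to $n$. His guarantees do not carry over to subtrees of a given graph (see also Theorem 3). To our knowledge, $n$ has remained the best ratio for the problem of [7].

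We prove three results for that problem.

- On $\Gamma_2$, algorithm PEEL has ratio $\min\{n,O(\sqrt{nL}\log^3n)\}$, where $L$ counts the binary orders of magnitude of the sink coordinates (Theorem 2). This is $n^{1/2+o(1)}$ for integer coordinates with $n^{o(1)}$ bits.
- On grids in $\Gamma_2$ whose edge lengths differ by at most a constant factor, a variant has ratio $O(\log^7|V|)$ (Theorem 1).
- On general graphs with capacitance proportional to resistance, no ratio $n^{1-\varepsilon}$ is achievable in polynomial time unless P = NP (Theorem 3).

The algorithm uses the confluent flow theorem of Chen et al. [2]. Applying such a rounding one capacity class at a time follows Shepherd, Vetta and Wilfong [10]. Merging points at a corner of their bounding box comes from Steiner arborescences [6]. The hardness gadget, in which a heavy path blocks light ones, is in the style of [4,9].

Section 2 states the problem and Section 3 presents PEEL. Section 4 develops its main subroutine, and Section 5 concludes. The three theorems are proved in the appendix.

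## 2. Problem formulation

We are given an undirected graph $G=(V,E)$, a source $0$ of resistance $r_0\ge0$, and $n\ge2$ other vertices, the *sinks*, with capacitances $c_u\ge0$. Every edge has resistance $r_e>0$ and capacitance $c_e=kr_e$, for a common $k>0$. After dividing all capacitances by $k$, we have $r_e=c_e=:\ell_e$, the *length* of $e$. All data are rational.

Let $T$ be a subtree of $G$, rooted at $0$, that contains all sinks. We use the following notation:

- $P_v$ is the path from $0$ to $v$, and $T_v$ is the subtree below $v$, including $v$;
- $\ell(H)$ is the length of a subgraph $H$;
- $C(H)$ is $\ell(H)$ plus the capacitance of the sinks in $H$.

The Elmore delay at a sink $u$ is
$$t_u(T)=r_0C(T)+\sum_{(i,j)\in P_u}\ell_{ij}\Big(\frac{\ell_{ij}}2+C(T_j)\Big),\tag{1}$$
and the problem is
$$t^*(T)=\max_u t_u(T)\to\min_T.\tag{2}$$

The class $\Gamma_2$ consists of the grids formed by finitely many horizontal lines (*rows*) and vertical lines (*columns*), with arbitrary spacing and geometric edge lengths. Hanan grids are examples. We read the definition in [7] in this way because the proof given there needs all monotone paths between two vertices to have equal delay.

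The source may be any grid vertex, and we place the origin there. The *norm* of a vertex is $\|v\|=\max\{|x_v|,|y_v|\}$. Let $L$ be the number of intervals $[2^j,2^{j+1})$, $j\in\mathbb Z$, that contain $|x_u|$ or $|y_u|$ for some sink $u$. For integer coordinates with $B$ bits, $L\le B$.

A *subgrid* is formed by consecutive rows and columns. It is a *$z$-block* if it has at most $z$ rows and at most $z$ columns.

## 3. Algorithm PEEL

The algorithm removes subgrids, called *slabs*, from the outside inward. It maintains a set of *active* vertices with weights $w$. Initially these are the sinks, with $w(u)=c_u$. The parameters are
$$N=n,\quad \sigma=0,\quad \lambda=\lceil\log_2N\rceil,\quad \kappa=200\lambda,\quad \beta=40\kappa^2,\quad g=1+\big\lceil\lambda\sqrt{n/L}\,\big\rceil .$$

To *drain* a slab $A$ through one of its sides, the *exit side*, we put $W_0(A)=w(A)/g$. We take the least $W\ge W_0(A)$ such that, for all $z$, every $z$-block of $A$ has weight at most $zW$. Algorithm DRAIN of Section 4 then returns disjoint trees in $A$ that are rooted on the exit side and cover the active vertices of $A$.

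The root of each such tree $F$ is joined to its neighbor across the exit side. This neighbor becomes active, and the *deposit* $w(F)+\sigma|V(F)|$ is added to its weight. Finally $A$ is deleted. A slab without active vertices is simply deleted.

**Steps of the algorithm.** The steps are run for every $R$ that is the norm of a vertex and is at least the norm of every sink.

**Step 0.** Delete all vertices of norm greater than $R$. Let $\xi_0$ be the least number such that at least $g$ columns have $|x|\le\xi_0$, or $\infty$ if there is none. Define $\eta$ in the same way for rows. Exchange the axes if necessary, so that $\xi_0\le\eta$. If $\eta=\infty$, go to Step 4. Otherwise set $\rho_0=\eta$.

**Step 1.** Put $\rho_i=\beta^i\rho_0$, and let $I\ge0$ be least with $\rho_I\ge R$. For $i=I,\dots,1$ perform *round $i$* on the remaining grid:

- drain the part $x>\rho_{i-1}$ westward and the part $x<-\rho_{i-1}$ eastward;
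- then drain the part $y>\rho_{i-1}$ southward and the part $y<-\rho_{i-1}$ northward.

**Step 2.** Put $\xi=\max\{\xi_0,\eta/g\}$. Drain the part $x>\xi$ westward and the part $x<-\xi$ eastward.

**Step 3.** At least $g$ columns remain, and $g$ or $g+1$ rows. If at most $2g$ columns remain, they form one *turning strip*. Otherwise the first $g$ and the last $g$ columns form two turning strips, and the others are *middle* columns. In each turning strip, drain the part $y>\xi$ southward and the part $y<-\xi$ northward.

**Step 4.** Define the *moment* of a remaining column as $\sum w(v)|y_v|$ over its active vertices. Let $\Omega$ be the sum of all moments.

- Split the sequence of columns just west of $x=0$, and at both ends of the middle columns if there are any.
- Scan each resulting range and divide it into groups, closing a group as soon as its moment exceeds $\Omega/\sqrt n$. This gives at most $\sqrt n+4$ groups.
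- Route each active vertex horizontally to the column of its group with least $|x|$, then vertically to the row $y=0$, then along this row to the source.

PEEL returns the best of these trees and a shortest path tree.

Every used vertex other than the source gets one outgoing edge, and no path re-enters a deleted slab. Hence the result is a subtree of $G$. Every exit side has at least $g$ vertices. Each active vertex carries at least one sink, so at most $n$ vertices are active at any time.

The following modification is intended for nearly uniform grids.

**Algorithm PEEL-U** applies when all edge lengths lie in $[1,\sigma]$ for a constant $\sigma$. The lower limit 1 is a normalization, since lengths, $r_0$ and the $c_u$ can be scaled together. The algorithm uses this $\sigma$, together with $N=|V|$ and $\rho_0=1/2$. For a slab with $b$ vertices on its exit side and $a$ in the other direction, it uses
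$$W_0(A)=\max\{w(A)/b,\ \lambda\sigma(a+b)\}.$$
For each $R$ it deletes the vertices of norm greater than $R$ and performs Step 1, after which only the source remains. It returns the best tree found.

**Time complexity.** There are at most $|V|$ values of $R$, and $I$ is polynomial in the input length. Each $W$ is found by inspecting all subgrids, and DRAIN takes polynomial time. Both algorithms are therefore deterministic and polynomial.

### 3.1. Preliminary lemmas

Fix an optimal tree $T^*$ whose leaves are sinks. Let $D=t^*(T^*)$, and let $R$ be the largest norm of a vertex of $T^*$. We analyze only the run with this $R$, and regard the vertices of larger norm as absent.

**Lemma 1.** *Let $G\in\Gamma_2$.*

*(a) Every vertex $v\ne0$ of $T^*$ satisfies $C(T^*_v)\le D/\|v\|$. In particular, $c_u\|u\|\le D$ for every sink $u$.*

*(b) $R^2\le2D$ and $r_0(R+\sum_uc_u)\le r_0C(T^*)\le D$.*

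*(c) If all vertices of a $z$-block have norm at least $\rho>0$, its sinks have total capacitance at most $4zD/\rho$.*

**Proof.** By (1), a sink below $v$ has delay at least $r_0C(T^*)+\ell(P_v)^2/2+\ell(P_v)C(T^*_v)$. Since $\ell(P_v)\ge\|v\|$, this gives (a) and (b). In (c), every sink of the block lies below one of its at most $4z$ boundary vertices, so (a) applies. □

The next lemma is essentially the estimate in [7, Remark 2].

**Lemma 2.** *In any graph with $r_e=c_e$, a shortest path tree $T$ whose leaves are sinks satisfies $t^*(T)\le nD$.*

**Proof.** Let $d_u=\ell(P_u)$. The path $P_u$ alone, loaded only by $c_u$, has delay $\hat t_u=r_0(d_u+c_u)+d_u(d_u/2+c_u)\le D$. Every capacitance below an edge $e$ belongs to one of these loaded paths through $e$. Comparing terms in (1) gives $t^*(T)\le\sum_u\hat t_u$. □

Consider a digraph with nonnegative vertex demands that must be routed to a set of targets of out-degree zero. The *congestion* of a vertex is its demand plus its inflow. A flow is *confluent* if each vertex uses at most one outgoing arc.

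**Lemma 3** (Chen et al. [2]). *If the demands can be routed fractionally to $k$ targets with congestion at most $W'$, then a confluent flow with congestion at most $(1+\ln k)W'$ can be found in polynomial time.*

## 4. Congestion aware draining of a slab

Rotate the slab $A$ so that its exit side is the left column. Suppose it has $a$ columns and $b$ rows, and let $\Delta$ be its width plus its height. Let $X$ be its set of active vertices, and let $\tau(X)$ be the length of a shortest rectilinear Steiner tree for $X$ in the plane. In both algorithms $|X|\le N$, and the choice of $W$ ensures
$$w(Q)\le zW\ \text{ for every $z$-block }Q,\qquad w(A)\le bW,\qquad \sigma(a+b)\le W.\tag{3}$$
If $W=0$, all weights vanish. In that case no packets are formed below, and we read $w(A)/W$ as $0$.

**Algorithm DRAIN.**

**Step 0. Splitting.** Find a row such that every interval of $z$ rows containing it has weight at most $2zW$. Split $A$ just above this row and treat the two parts separately. In each part, number the rows $1,2,\dots$ starting from the split. Direct horizontal edges to the left and vertical edges toward row 1.

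**Step 1. Collectors.** Divide the part into *bands*: the rows $2^k,\dots,2^{k+1}-1$ for each $0\le k<\lambda$, and one band of all further rows. The *corner* of a subgrid is the leftmost vertex in its row of least number. In each band that has active vertices:

- Order these vertices by traversing their rectilinear minimum spanning tree, and halve the sequence recursively down to single vertices.
- Join the corner of the bounding box of each subsequence to that of its parent by a directed path. Join the corner for the whole sequence to the corner of the band.
- In the union of these paths, keep one outgoing arc at each vertex other than the corner of the band.

The result is a tree inside the band, called its *collector*.

**Step 2. Packets.** Give each collector vertex the amount $w(v)+\sigma$, and process the collector from its leaves to its root. Each vertex adds the incoming amounts to its own, keeps as many whole *packets* of size $W$ as possible, and passes on the rest. The rest at the root is already on the exit side.

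**Step 3. Routing.** By an integral maximum flow, send every packet along a directed path to the left column, with at most 24 paths through any vertex.

**Step 4. Confluence.** Let $H$ be the union of the collectors and the packet paths, without the arcs that start in the left column. Give each vertex of $H$ the demand $w(v)+\sigma$, and apply Lemma 3 with the left column as targets. A non-target vertex that carries no flow chooses any outgoing arc of $H$. Return the union of the resulting paths from $X$ to the left column.

**Claim 1.** *All steps of DRAIN can be carried out. The root paths of the returned trees are monotone, and each tree $F$ satisfies*
$$w(F)+\sigma|V(F)|\le\kappa W.\tag{4}$$
*The total length of the trees is at most*
$$O\big(\lambda^2(\tau(X)+\Delta)\big)+\Delta\,w(A)/W.\tag{5}$$

**Proof.** *Splitting.* Suppose no row qualifies. Then the rows are covered by intervals $J$ of weight greater than $2|J|W$. A minimal subcover contains each row at most twice, so $2w(A)>2bW$, contrary to (3). Thus the row exists. In either part, the first $z$ rows weigh at most $2(z+1)W\le4zW$.

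*Distribution of the packets.* The amounts $\sigma$ add at most $W$ to any row. At most $2z$ arcs enter a $z$-block, and each carries less than $W$. Hence

(i) a $z$-block contains at most $4z$ packets.

Every active vertex weighs at most $W$, and $b\le N$ when $\sigma>0$. So there are at most $2N$ packets in all. If $z<2^\lambda$, the first $z$ rows receive weight only from the first $2z$ rows, which hold at most $10zW$. If $z\ge2^\lambda$, then $2N\le2z$. Hence

(ii) the first $z$ rows contain at most $10z$ packets.

*Routing.* By the max-flow min-cut theorem, it suffices to show that every vertex set $Z$ separates at most $24|Z|$ packets from the left column. By (i), at most $4|Z|$ packets lie on $Z$ itself.

Let $Y$ be the set of vertices outside $Z$ from which every directed path to the left column meets $Z$. Then $Y$ avoids the left column, and every arc leaving $Y$ ends in $Z$. Consider an undirected component of $Y$ that meets $h$ rows and $k$ columns. Its leftmost vertex in each row has an arc to $Z$, which gives $h$ arcs. There are two cases.

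- If the component meets row 1, it lies in the first $h$ rows and holds at most $10h$ packets by (ii).
- Otherwise it also has an arc to $Z$ in each of its $k$ columns, and it holds at most $4\max\{h,k\}$ packets by (i).

In both cases it holds at most 10 packets per arc to $Z$. In-degrees are at most 2, so $Y$ holds at most $20|Z|$ packets. Thus Step 3 succeeds.

*Proof of (4).* Route the demands of collector vertices as in Steps 2 and 3. Route the demand $\sigma$ of any other vertex of $H$ along a packet path through it. Stop all flow when it reaches the left column. A packet path has at most $a+b$ vertices, so by (3) it carries at most $2W$.

A vertex then has demand at most $2W$, collector inflow at most $2W$, and packet inflow at most $48W$. The graph $H$ was formed from at most $2N$ collector paths and $2N$ packet paths, so it has at most $4N$ non-isolated targets. Lemma 3 gives congestion at most $52(1+\ln4N)W\le\kappa W$. All directed paths are monotone. Every non-target vertex of $H$ has an outgoing arc, so every vertex of $X$ reaches a target.

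*Proof of (5).* The order in Step 1 defines a rectilinear path of length at most $4\tau(X)$. The width plus height of the bounding box of a subsequence is at most the length of its portion of this path. Hence each of the at most $\lambda$ levels of halving costs at most $8\tau(X)$. Each of the $O(\lambda)$ collectors therefore has length at most $8\lambda\tau(X)+\Delta$.

If the collectors have $\nu$ vertices in all, the packet paths have total length at most $\Delta(w(A)+\sigma\nu)/W$. This proves (5) when $\sigma=0$ or $\Delta=0$. Otherwise edge lengths lie in $[1,\sigma]$, so $1\le\Delta\le W$. Also $\nu$ is at most the length of the collectors plus their number. The extra term is then absorbed by the first term of (5). □

## 5. Conclusion

For grids in $\Gamma_2$ with polynomially bounded integer coordinates, the approximation ratio for problem (2) drops from $n$ to $\tilde O(\sqrt n)$. For nearly uniform grids it is polylogarithmic in the grid size. These guarantees are asymptotic: the constants are large, and no experiments are reported. Our bound does not improve on $n$ when $L\ge n/\log^6n$, which requires coordinates of nearly exponential spread. It remains open whether the dependence on $L$ can be removed, and whether a polylogarithmic ratio is possible for arbitrary line spacing.

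## Appendix A. Theoretical analysis of PEEL

Let $B_i$ be the subgrid $\|v\|\le\rho_i$, so that round $i$ deletes $B_i\setminus B_{i-1}$. Let $U_i$ be the largest deposit made in rounds $i,\dots,I$, or $0$ if there is none. Call $\varphi$ a *bound* for a slab $A$ if $W_0(A)\le\varphi$ and the sinks located in any $z$-block of $A$ have total capacitance at most $z\varphi$.

We first show that the losses in (4) do not compound over the rounds.

**Claim 2.** *If $\varphi_i$ is a bound for every slab of round $i$, for $i=1,\dots,I$, then*
$$\sum_{i=1}^I\rho_iU_i\le\beta^2\sum_{i=1}^I\rho_{i-1}\varphi_i.\tag{A.1}$$
*If $\varphi_0$ is a bound for every slab of Steps 2 and 3 of PEEL, then each deposit made in these steps is at most $\frac\beta2(\varphi_0+U_1)$.*

**Proof.** Until the end of Step 2, the remaining graph is a subgrid. Its deposits from westward draining lie in its easternmost column, at most one per vertex, because the next nonempty slab drained westward contains that column. The other three directions are alike. So a $z$-block contains at most $4z$ deposits. The deposits made in Step 3 lie outside all slabs of that step.

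The two slabs drained horizontally in round $i$ contain only deposits from earlier rounds. They therefore have $W\le\varphi_i+4U_{i+1}$, and by (4) their deposits are at most $U'=\kappa(\varphi_i+4U_{i+1})$. In the same way, the two slabs drained vertically make deposits of at most $\kappa(\varphi_i+4U')$. Hence
$$U_i\le20\kappa^2(\varphi_i+U_{i+1})=\tfrac\beta2(\varphi_i+U_{i+1}).$$
The same calculation applies to Steps 2 and 3. Multiplying by $\rho_i$ gives
$$\rho_iU_i\le\tfrac12\beta^2\rho_{i-1}\varphi_i+\tfrac12\rho_{i+1}U_{i+1},$$
and summing over $i$ gives (A.1). □

**Remark 1.** A slab of round $i$ has $\Delta\le4\min\{\rho_i,R\}$, and its exit edges have length at most $\min\{\rho_i,R\}$. The same holds in Steps 2 and 3 with $\rho_0=\eta$. A root path crosses each slab at most once, along a monotone path. Its part in round $i$ therefore has length $O(\min\{\rho_i,R\})$. Since the $\rho_i$ grow geometrically, every root path has length $O(R)$, and the values $\Delta$ of all slabs sum to $O(R)$.

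### A.1. Grid graphs with nearly uniform spacing

**Theorem 1.** *Let $G\in\Gamma_2$ have all edge lengths in $[1,\sigma]$ for a constant $\sigma$. Then the tree $T$ returned by PEEL-U satisfies*
$$\frac{t^*(T)}{t^*(T^*)}=O(\log^7|V|).$$

**Proof.** Here $1\le R\le\sigma|V|$, so there are $O(\lambda)$ slabs. Each used vertex is charged $\sigma$, which covers its outgoing edge. A deposit is therefore at least the capacitance of its exit edge together with everything below that edge.

Let $C_i$ be the total capacitance of the sinks and edges of $T^*$ that lie entirely outside $B_{i-1}$. Let $m_i$ be the smaller of the numbers of rows and columns of $B_{i-1}$. Both numbers are at most $2\rho_{i-1}+1$.

If $B_{i-1}$ has a neighboring vertex to the east or west, it has at least $\max\{1,\rho_{i-1}/\sigma\}$ columns, and hence at most $6\sigma m_i$ such neighbors. The same count holds for north and south. Everything counted in $C_i$ lies below one of these neighbors in $T^*$. Lemma 1 and $\rho_{i-1}<R$ now give
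$$C_i=O(m_iD/\rho_{i-1}),\qquad R\le 2D/\rho_{i-1}.\tag{A.2}$$

In a slab $A$, the deposits lie on the boundary, and $T^*\cap A$ joins every sink of $A$ to the boundary. So $\tau(X)\le\ell(T^*\cap A)+2\Delta$. There are at most $\Delta+1$ roots, and $\Delta/W\le1/\lambda$. By (5), the charges $\sigma$ made while draining $A$ total at most
$$O\big(\lambda^2(\ell(T^*\cap A)+\Delta+1)\big)+\sigma w(A)/\lambda .$$

Fix $i$. During rounds $I,\dots,i$, let $Z$ be the capacitance of all sinks outside $B_{i-1}$ plus all charges made so far. Each slab of these rounds has $w(A)\le Z$. Since $(1+\sigma/\lambda)^{O(\lambda)}=O(1)$, Remark 1 shows that throughout these rounds
$$Z=O(\lambda^2(C_i+R)).\tag{A.3}$$
For $i=1$ this gives $C(T)=O(\lambda^2)C(T^*)$, and so $r_0C(T)=O(\lambda^2D)$.

A slab of round $i$ has $b\ge m_i$ and $a+b=O(R)$. By (A.2), (A.3) and Lemma 1(c), it has a bound $\varphi_i=O(\lambda^2D/\rho_{i-1})$. By Remark 1 and (A.1), the sum in (1) is
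$$O\Big(\sum_i\rho_iU_i\Big)=O(\beta^2I\lambda^2D)=O(\lambda^7D).\qquad\square$$

### A.2. Grid graphs with arbitrary spacing

Beyond the radius $\eta$, the load can be spread over $g$ lines in either direction. Inside this radius there are few rows, and this restricts the optimal tree as well.

**Claim 3.** *Suppose $\eta<\infty$ and $0<s\le\xi$. The sinks outside the subgrid $Q_s=\{|x|<s,\ |y|<\eta\}$ have total capacitance at most*
$$\frac{4gD}{s}+\frac{nD}{g\xi}.$$

**Proof.** If $s\le\xi_0$, then $Q_s$ has fewer than $g$ rows and fewer than $g$ columns. It has at most $4g$ neighboring vertices, and each has norm at least $s$ because $\xi_0\le\eta$. Every sink outside $Q_s$ lies below one of them in $T^*$, so Lemma 1(a) applies.

If $s>\xi_0$, then $\xi=\eta/g$. A sink whose path in $T^*$ has a vertex with $|y|\ge\eta$ has capacitance at most $D/\eta=D/(g\xi)$. Every other sink outside $Q_s$ lies below one of the at most $2g$ eastern and western neighbors of $Q_s$, which have norm at least $s$. □

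**Theorem 2.** *For every $G\in\Gamma_2$, the tree $T_{\rm PEEL}$ returned by PEEL satisfies*
$$\frac{t^*(T_{\rm PEEL})}{t^*(T^*)}\le\min\big\{n,\ O(\sqrt{nL}\,\log^3n)\big\}.$$

**Proof.** Lemma 2 gives the bound $n$. It also settles the case $L>n/\lambda^2$, so assume $L\le n/\lambda^2$.

Let $T$ be the tree built in the run with the correct $R$, and let $s_e$ be the total sink capacitance below an edge $e$. By (1),
$$t_u(T)\le r_0C(T)+\ell(P_u)\ell(T)+\sum_{e\in P_u}\ell_es_e.\tag{A.4}$$

*Wire length.* In every slab, $w(A)/W\le g$. Also $\tau(X)=O(\sqrt n\,\Delta)$: take $\lceil\sqrt n\rceil+1$ equally spaced horizontal segments, connect them along one side, and join each point to the nearest segment. Step 4 uses at most $g+1$ rows and $\sqrt n+4$ columns. By (5) and Remark 1,
$$\ell(T)=O\big((\lambda^2\sqrt n+g)R\big),\qquad \ell(P_u)=O(R).$$
By Lemma 1(b), the first two terms of (A.4) are $O((\lambda^2\sqrt n+g)D)$.

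We bound the last term of (A.4) step by step. Since $\sigma=0$, a deposit equals the sink capacitance below its exit edge. Suppose first that $\eta<\infty$, and put $\Phi=(L+n/g)D$.

*Step 1.* Let $M_i$ be the sink capacitance outside $B_{i-1}$. By Lemma 1(c), we may take $\varphi_i=M_i/g+4D/\rho_{i-1}$. The second term can be omitted if $B_i\setminus B_{i-1}$ contains no sink, so it occurs in at most $2L$ rounds. Moreover,
$$\sum_i\rho_{i-1}M_i\le\sum_u2c_u\|u\|\le2nD.$$
Now (A.1) yields
$$\sum_i\rho_iU_i\le8\beta^2\Phi,\qquad \eta U_1\le8\beta\Phi.\tag{A.5}$$
By Remark 1, the edges built in Step 1 contribute $O(\lambda^4\Phi)$.

*Steps 2 and 3.* Let $M$ be the capacitance of all sinks deleted in Steps 1–3. Those deleted in Steps 1 and 2 lie outside $Q_\xi$. Step 3 deletes at most four $2g$-blocks, whose vertices all have norm greater than $\xi$. Claim 3 and Lemma 1(c) give
$$\xi M\le36gD+\Phi.\tag{A.6}$$
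We may take $\varphi_0=4D/\xi+M/g$. Since $\eta\le g\xi$, we have $\eta\varphi_0\le4gD+\xi M$. By Claim 2, Remark 1, (A.5) and (A.6), these steps contribute
$$O\big(\beta\eta(\varphi_0+U_1)\big)=O(\lambda^2gD+\lambda^4\Phi).$$

*Step 4, horizontal edges.* Together these edges contribute at most $\sum_vw(v)|x_v|$, summed over the remaining active vertices. The deposits account for at most $\xi M$ of this sum.

Divide the remaining sinks with $x_u\neq0$ into at most $L$ classes $s\le|x_u|<2s$, where $s\le\xi$ is a power of two. By Claim 3 they account for at most
$$\sum_s2s\Big(\frac{4gD}s+\frac{nD}{g\xi}\Big)\le8gLD+\frac{4nD}g.$$

*Step 4, vertical edges.* A root path uses vertical edges of only one group. They contribute at most the moment of that group, which is at most $\Omega/\sqrt n$ plus the largest moment of a column. Moments have three sources.

- A remaining sink contributes at most $D$, and a column has at most $g+1$ sinks.
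- The deposits with $|y|\le\xi$ contribute at most $\xi M$ in total.
- The deposits with $|y|>\xi$ lie in middle columns, so they were made by vertical draining in Step 1. A column has at most two of them, each contributing at most $\eta U_1$. They consist of sinks of norm greater than $\eta$, so they also contribute at most $D$ per sink.

Hence $\Omega\le nD+\xi M$, and every column has moment at most $(g+1)D+\xi M+2\eta U_1$. By (A.5) and (A.6), Step 4 contributes
$$O\big((gL+\sqrt n)D+\lambda^2\Phi\big)$$
in all.

If $\eta=\infty$, there are fewer than $g$ rows and no slab is drained. By Lemma 1(a), the sinks with $|x_u|\ge s$ have capacitance at most $2gD/s$. The horizontal edges then contribute at most $4gLD$, and the vertical edges at most $(\sqrt n+g)D$.

In both cases,
$$\frac{t^*(T)}D=O\Big(\lambda^4L+\frac{\lambda^4n}g+g(L+\lambda^2)+\lambda^2\sqrt n\Big).$$
Since $L\le n/\lambda^2$ and $\lambda\sqrt{n/L}\le g\le3\lambda\sqrt{n/L}$, every term is $O(\lambda^3\sqrt{nL})$. □

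### A.3. Near-tightness of the ratio $n$ in general graphs

Lemma 2 holds in every graph. We show that its exponent cannot be lowered in that generality.

**Theorem 3.** *For every fixed $0<\varepsilon<1$, it is NP-hard to approximate problem (2) within $n^{1-\varepsilon}$ in general graphs. This holds even if $r_0=0$, $r_e=c_e$, and all data are integers bounded by a polynomial in $n$.*

**Proof.** Take a 3-SAT formula with $m$ clauses in which every variable occurs. Let $q=2^J$, where $J$ is chosen below.

We build a *chain* of unit edges that starts at a sink $s$ and passes through levels $J,J-1,\dots,1$. Each level has one gadget per variable, and all gadgets are joined in series. A gadget consists of two internally disjoint paths, one for each literal of its variable. Each level also has $q$ copies of every clause. For each of its literals, a copy owns a private inner vertex, called a *port*, on the path of that literal in its level.

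Let $M$ be the number of chain edges. We complete the graph as follows.

- The end of the chain is joined to the source by an edge of length $M$, which we assign to level $0$.
- Each clause copy of level $j$ is a sink, joined to its ports by edges of length $2^jM$.
- Each port of level $j$ is joined to the source by an edge of length $2^jM$.

Let $K$ be $q$ times the total edge length. The sink $s$ has capacitance $K$, and a clause copy of level $j$ has capacitance $2^{-j}K$. Thus every sink has at least as much capacitance as all wires together.

Suppose the formula is satisfiable. Route $s$ along the chain through the false literals, and route each clause copy to the source through a port of a true literal. These paths meet only at the source, and each has delay at most $4MK$.

Suppose the formula is unsatisfiable, and take any feasible tree. Follow its path $P$ from $s$ to the source. Let $e$ be the first edge of $P$ outside the chain, and let $j$ be its level, so that $\ell_e=2^jM$. If $j=J$, the delay at $s$ is at least $qMK$.

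If $j<J$, then $P$ crosses all of level $j+1$ before $e$, using one complete literal path in each gadget. Set these literals to false. Some clause is then violated, and all ports of its $q$ copies in level $j+1$ lie on $P$ before $e$. The path from such a copy to the source starts through one of its ports and must then follow $P$. So the capacitance below $e$ is at least $q2^{-j-1}K$, and the delay at $s$ is at least $qMK/2$.

The two cases differ by a factor of at least $q/8$, and $n=1+mqJ$. Choose the least $J$ with $2^{\varepsilon J}>16mJ$. Then $q$ is polynomial in $m$, all numbers are polynomial in $n$, and
$$n^{1-\varepsilon}\le2mJq^{1-\varepsilon}<q/8.\qquad\square$$
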